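Claude

*Autonomous unpublished manuscript*

Research article

# Iterative model averaging with missing responses: counterexamples and a short proof of a corrected consistency theorem

**Abstract:** This paper examines the theorem of Ding, Su and Zhang that iterative model averaging, applied after marginal kernel imputation, is consistent whenever the sample size $n$ and the number of iterations $M$ both diverge. The theorem is false as stated. In a Gaussian model satisfying all of its conditions, a coefficient equal to $1$ is estimated by $1/2+o_p(1)$ for every $M\le n$. A second example shows that very large $M$ can fail even with complete data. We then give a short proof of a corrected theorem. It assumes sub-Gaussian variables, a well-conditioned covariance matrix, $M=o(\sqrt{n/\log p})$ for $p$ covariates, and coefficients approximable by vectors of $\ell_1$-norm $o(\sqrt M)$. Under these assumptions, the iteration is consistent if the imputed responses have bounded mean square and the imputation error is sufficiently uncorrelated with the covariates. If the missing responses are instead re-imputed from the current fit, missingness at random with a propensity bounded away from zero suffices.

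**Keywords:** Bayesian information criterion; boosting; counterexample; iterative model averaging; missing response data

**Mathematics Subject Classification:** 62D10, 62J05

## 1. Introduction

When some responses in a regression are missing at random (MAR), it is common to fill them in and apply a method designed for complete data. The validity of the result then depends on the imputation; see [1]. Wang and Chen [2] studied imputation from a kernel estimate of the conditional distribution. Xie et al. [3] used multiple imputation to screen ultrahigh-dimensional covariates before model averaging.

For complete data, Lan et al. [4] introduced a procedure that repeatedly fits all univariate regressions to the current residual and averages them with Bayesian information criterion (BIC) weights. Ding et al. [5] combined it with an average of marginal kernel imputations and called the result iterative model averaging (IMA). Their main result, [5, Theorem 3.4], asserts that under Conditions 1–3, 6 and 7 below,

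$$\|\hat\beta^M-\beta_0\|\to_p0\qquad\text{as }\min\{M,n\}\to\infty. \tag{1.1}$$

The iteration is a weighted form of componentwise $L_2$ boosting. Bühlmann [6] proved prediction consistency of $L_2$ boosting in high dimensions, for coefficients of bounded $\ell_1$-norm and slowly growing $M$, by way of a population version of the algorithm. Zhang and Yu [7] analyzed early stopping by treating numerical and statistical convergence separately. The closest predecessors of our argument are Jones [8], Bickel et al. [9], and Bartlett and Traskin [10]. From them we take the idea of playing square-summable step lengths against the divergence of the harmonic series. Bian et al. [11] studied boosting with missing responses through adjusted loss functions.

We do not prove (1.1) at its stated strength, because it is false. We give two counterexamples and verify every hypothesis of [5] for them, including the condition on the random weights at all iterations. We then prove a corrected theorem. It restricts the growth of $M$, ties $M$ to the sparsity of $\beta_0$, and either controls the imputation error or re-imputes from the current fit. The proof consists of one deterministic inequality and standard concentration bounds. It needs no kernel expansion, no population algorithm, and no result of [4] or [5].

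Section 2 defines the estimators, Section 3 states the corrected theory, and Section 4 gives the counterexamples. Sections 5 and 6 summarize the results and their limits. The proofs are in the Appendix.

## 2. Methodologies

### 2.1. Model and marginal kernel imputation

Let $(y_i,X_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(y,X,\delta)$, where $X=(x_1,\ldots,x_p)^\top$ and

$$y=X^\top\beta_0+\varepsilon,\qquad \mathbb E(X)=0,\qquad \mathbb E(\varepsilon\mid X)=0.$$

The law may depend on $n$. As in [5], $p/n\to\infty$ and $\log p=o(n^\alpha)$ for some $\alpha\in(0,1)$. The response is observed when $\delta=1$, and MAR means $\Pr(\delta=1\mid X,y)=\pi(X)$. Ding et al. also assume $y\perp\delta\mid x_j$ for every $j$. Our counterexamples satisfy this assumption, and our positive results do not need it.

Write $\mathbf X=(\boldsymbol x_1,\ldots,\boldsymbol x_p)$ for the design matrix, $Y$ for the full response vector, and $\boldsymbol\varepsilon$ for the error vector. Put $\Sigma=\mathrm{Cov}(X)$ and $\|v\|_n=n^{-1/2}\|v\|$. The largest absolute entry of a vector or matrix is denoted by $\|\cdot\|_\infty$.

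The imputed vector $\hat Y$ of [5] has entries

$$\hat y_i=\delta_iy_i+(1-\delta_i)\frac1p\sum_{j=1}^p\bar y_{ij}. \tag{2.1}$$

Here $\bar y_{ij}$ is the mean of $\mathcal K$ draws, each equal to $y_l$ with probability proportional to $\delta_lK\{(x_{lj}-x_{ij})/h\}$. All draws are independent given the data. The case of an empty kernel window is left undefined in [5]. We then draw uniformly from the observed responses, or use zero if there are none.

### 2.2. Iterative model averaging

Let $D=\mathrm{diag}(d_1,\ldots,d_n)$ with $d_i\in\{0,1\}$, and start from $\hat\beta^0=0$. At step $m\ge1$, compute

$$\hat Y^{(m)}=D(\hat Y-\mathbf X\hat\beta^{m-1}),\qquad \hat\beta_{mj}=\boldsymbol x_j^\top\hat Y^{(m)}/\|\boldsymbol x_j\|^2.$$

Put $\ell_{m0}=\|\hat Y^{(m)}\|_n^2$ and $\ell_{mj}=\|\hat Y^{(m)}-\boldsymbol x_j\hat\beta_{mj}\|_n^2$. The weights proportional to $\exp(-\mathrm{BIC}/2)$ in [5, Section 2.3] are

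$$\hat\omega_{mj}=\frac{q_j\ell_{mj}^{-n/2}}{\sum_{k=0}^pq_k\ell_{mk}^{-n/2}},\qquad q_0=1,\quad q_1=\cdots=q_p=\frac1{\sqrt n\,p}. \tag{2.2}$$

If some $\ell_{mj}$ vanish, those models share the weight equally. The update is

$$\hat\beta^m=\hat\beta^{m-1}+(\hat\omega_{m1}\hat\beta_{m1},\ldots,\hat\omega_{mp}\hat\beta_{mp})^\top.$$

This is the same as standardizing the columns to $\|\boldsymbol x_j\|_n=1$, running the iteration, and converting the coefficients back.

We consider two choices of $D$.

- **IMA** takes $d_i=1$. With (2.1), this is the estimator of [5].
- **Re-imputed IMA** takes $d_i=\delta_i$. Each missing response is in effect replaced by its current fitted value, so the initial imputations play no role. This device goes back to Healy and Westmacott [12].

## 3. Theoretical properties

We first restate the hypotheses of (1.1), keeping the numbering of [5]. Constants do not depend on $n$.

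**Condition 1:** The function $\pi$ and the marginal densities of the $x_j$ have bounded continuous second derivatives, and $\pi\ge C_0>0$.

**Condition 2:** The kernel $K$ is a bounded, symmetric, compactly supported density that is bounded away from zero near the origin. Also $nh\to\infty$ and $\sqrt n\,h^2\to0$.

**Condition 3:** For some $u>0$, the means of $\exp(ux_j^2)$, $\exp(ux_jy)$ and $\exp(uy^2)$ are bounded uniformly in $j$ and $n$.

**Condition 6:** There are index sets $\mathcal A_n$ such that (i) $|\mathcal A_n|\to\infty$ and $|\mathcal A_n|/n\to0$; (ii) $|\mathcal A_n^c|\,\|\beta_{0\mathcal A_n^c}\|^2\to0$; (iii) $|\mathcal A_n^c|\sup_{m>1}\sum_{j\in\mathcal A_n^c}\hat\omega_{mj}^2\to_p0$.

**Condition 7:** The eigenvalues of $\Sigma$ lie in $[C_8,C_9]$, where $C_8>0$.

The weights in Condition 6(iii) are random, so we read that limit in probability, as the proof in [5] does. The corrected theorem uses two further conditions on a deterministic sequence $M=M_n\to\infty$.

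**Condition 8:** There are deterministic vectors $b_n$ with $\|b_n-\beta_0\|\to0$ and $\|b_n\|_1^2=o(M)$.

**Condition 9:** Either (a) $M=o(\sqrt{n/\log p})$, or (b) $M=o(n/\log p)$ and $\mathbb E|X^\top v|\ge C_{10}\|v\|$ for all $v$, where $C_{10}>0$.

Condition 8 is automatic when $\|\beta_0\|_1$ is bounded. It also follows from Conditions 3, 6(i), 6(ii) and 7 when $|\mathcal A_n|=o(M)$: restrict $\beta_0$ to $\mathcal A_n$ and use $\|\beta_0\|^2\le\mathbb E(y^2)/C_8$. Admissible sequences $M$ then exist if $|\mathcal A_n|=o(\sqrt{n/\log p})$. Gaussian designs under Condition 7 satisfy the moment bound in Condition 9(b), so for them $|\mathcal A_n|=o(n/\log p)$ is enough.

Define

$$L(b)=\|D(\hat Y-\mathbf Xb)\|_n^2,\qquad |b|_{\mathbf X}=\sum_j\|\boldsymbol x_j\|_n|b_j|,\qquad \lambda=\frac2n\log(2\sqrt n\,p).$$

**Theorem 3.1.** *Let $n\ge2$. Take any $\hat Y$, any $\mathbf X$ with nonzero columns, and any $R>0$ with $R\ge L(0)$. Then $|\hat\beta^M|_{\mathbf X}^2\le MR$ for all $M$. Moreover, for integers $1\le J<M$ and every $b$ with $|b|_{\mathbf X}^2\le JR$,*

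$$L(\hat\beta^M)-L(b)\le4R\sqrt{\frac{1+\lambda M}{\log(M/J)}}.$$

The form of the BIC weights enters through one application of Jensen's inequality, which shows that the averaged fit is within $\lambda R$ of the best univariate fit. Comparisons of this kind are familiar for exponential weights; see Leung and Barron [13]. No gap between the two largest marginal coefficients is needed.

We measure the quality of an imputed vector by

$$\zeta_n=\|n^{-1}\mathbf X^\top(\hat Y-Y)\|_\infty.$$

**Theorem 3.2.** *Under Conditions 3 and 7–9, we have $\|\hat\beta^M-\beta_0\|\to_p0$ in each of the following cases:*

*(i) IMA is applied to any imputed vector with $\|\hat Y\|_n=O_p(1)$ and $\sqrt M\zeta_n\to_p0$;*

*(ii) re-imputed IMA is used, and $\pi\ge C_0>0$.*

Part (i) includes complete data, where $\zeta_n=0$. Part (ii) needs neither smoothness nor an estimate of $\pi$. To pass from fitted values to coefficients, we use the $\ell_1$ bound on quadratic forms of Greenshtein and Ritov [14] under Condition 9(a). Under Condition 9(b) we use a first-moment form of the small-ball method [15].

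**Theorem 3.3.** *Assume Conditions 3 and 7, and apply IMA to a vector with $\|\hat Y\|_n=O_p(1)$.*

*(i) Let $N\to\infty$ with $N=o(n/\log p)$. If $\hat\beta^M$ is consistent along every sequence with $N\le M<2N$, then $\zeta_n\to_p0$.*

*(ii) If $\hat\beta^M$ is consistent along a given sequence $M$, then Condition 8 holds with $O(M)$ in place of $o(M)$.*

Suppose that the assumptions of Theorem 3.3 hold and that $\|\beta_0\|_1$ is bounded. The last two theorems then show that IMA is consistent for all sufficiently slowly diverging $M$ if and only if $\zeta_n\to_p0$.

## 4. Counterexamples

Take $p=\lceil n\log\log n\rceil$ and $\mathcal A_n=\{1,\ldots,\lceil\log n\rceil\}$. Take any $\mathcal K\ge1$, and any kernel and deterministic bandwidth satisfying Condition 2.

**Example 4.1.** Let $X\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$ and $\delta\sim\mathrm{Bernoulli}(1/2)$ be independent. Put $y=x_1+\varepsilon$, so that $\beta_0=(1,0,\ldots,0)^\top$.

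**Example 4.2.** Let $\xi\sim N(0,1)$ and let $\varepsilon,s_1,\ldots,s_p$ be uniform random signs, all independent. Put $x_j=\xi s_j$, $y=\varepsilon$ and $\delta=1$, so that $\beta_0=0$.

**Theorem 4.1.** *Both examples satisfy MAR, the relations $y\perp\delta\mid x_j$, and Conditions 1–3, 6 and 7. For the IMA estimator with imputation (2.1):*

*(i) in Example 4.1, the first coordinate satisfies $\max_{1\le M\le n}|\hat\beta_1^M-1/2|\to_p0$;*

*(ii) in Example 4.2, there are integers $\bar M_n$ such that $\inf_{M\ge\bar M_n}\|\hat\beta^M-\beta_0\|\to_p\infty$.*

*In particular, Theorem 3.4 of [5] is false.*

In both examples $\max_j|\|\boldsymbol x_j\|_n-1|\to_p0$, so the conclusions also hold on the standardized scale.

In Example 4.1, only one of the $p$ terms averaged in (2.1) carries information about $y_i$. The missing responses are therefore replaced by values near zero, which halves the slope. Letting $M$ diverge slowly does not help. In Example 4.2, the iteration eventually interpolates the noise, so Condition 9 cannot simply be removed from Theorem 3.2.

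**Remark 4.1.** *The term $I_2$ in the proof of [5, Theorem 3.4] equals $|\mathcal A_n|^{1/2}\zeta_n$. It is claimed to vanish by the argument for [5, Lemma A.1]. That argument treats a draw made conditionally on $x_l$ as though it were made conditionally on $x_j$. In Example 4.1, $n^{-1}\boldsymbol x_1^\top(\hat Y-Y)\to_p-1/2$, so $I_2$ diverges.*

**Remark 4.2.** *The slow growth of $p/n$ lets us verify Condition 6(iii). The imputation bias in Remark 4.1 occurs for every $p\ge n$. The proof uses only that, for each covariate, a donor is chosen by a rule symmetric in the respondents. It therefore also covers the Gaussian kernel and nearest-neighbor treatment of empty windows.*

## 5. Conclusions

The consistency theorem of [5] fails for two separate reasons: averaging marginal imputations can bias the slope, and unrestricted iteration can overfit. Under Conditions 3 and 7–9, a short argument gives consistency when the imputation error is controlled as in Theorem 3.2(i). The same argument gives consistency of re-imputed IMA under MAR with a propensity bounded away from zero.

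## 6. Discussion and future work

We do not claim that the ranges of $M$ in Condition 9 are the largest possible, or that the logarithmic rate in Theorem 3.1 is sharp. Theorem 3.2 concerns deterministic $M$, and the data-driven stopping rule of [5] would need a separate analysis. In Example 4.1, however, no rule that stops within $n$ steps is consistent. Our conclusions about consistency are asymptotic and do not address the finite-sample comparisons in [5].

## Use of Generative-AI tools declaration

This article, including its proofs, was produced by an AI system.

## Appendix

**Proof of Theorem 3.1.** Rescale so that $\|\boldsymbol x_j\|_n=1$. Then $|\cdot|_{\mathbf X}=\|\cdot\|_1$ and $\ell_{mj}=\ell_{m0}-\hat\beta_{mj}^2$. Put

$$a_m=\sum_{j\ge1}\hat\omega_{mj}\hat\beta_{mj}^2,\qquad \bar\ell_m=\sum_{j\ge0}\hat\omega_{mj}\ell_{mj}=L(\hat\beta^{m-1})-a_m.$$

The next residual is $D$ times the weighted average of the candidate residuals, so convexity gives $L(\hat\beta^m)\le\bar\ell_m$. Hence $L(\hat\beta^m)$ is nonincreasing. Telescoping and the Cauchy–Schwarz inequality give

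$$\sum_{m\ge1}a_m\le R,\qquad \|\hat\beta^m\|_1\le\sum_{k\le m}\sqrt{a_k}\le\sqrt{mR}. \tag{A.1}$$

By Jensen's inequality and (2.2),

$$\bar\ell_m^{\,n/2}\le\sum_j\hat\omega_{mj}\ell_{mj}^{n/2}=\frac{\sum_jq_j}{\sum_jq_j\ell_{mj}^{-n/2}}\le2\sqrt n\,p\,\min_j\ell_{mj}^{n/2}.$$

Thus $\min_j\ell_{mj}\ge e^{-\lambda}\bar\ell_m\ge\bar\ell_m-\lambda R$. This also holds if some $\ell_{mj}=0$, since then $\bar\ell_m=0$. Equivalently,

$$\max_j\hat\beta_{mj}^2\le a_m+\lambda R. \tag{A.2}$$

Suppose that $\Delta=L(\hat\beta^M)-L(b)>0$. The gradient of $L$ at $\hat\beta^m$ has entries $-2\hat\beta_{m+1,j}$. For $J\le m<M$, convexity, (A.1) and (A.2) give

$$\Delta\le L(\hat\beta^m)-L(b)\le2\|b-\hat\beta^m\|_1\max_j|\hat\beta_{m+1,j}|\le4\sqrt{mR(a_{m+1}+\lambda R)}.$$

Square, divide by $m$, and sum over $J\le m<M$. This gives $\Delta^2\log(M/J)\le16R^2(1+\lambda M)$. □

**Proof of Theorem 3.2.** Let $\rho=\sqrt{\log p/n}$. Put $(d,c)=(1,1)$ in case (i) and $(d,c)=(\delta,C_0)$ in case (ii). Then $\mathbb E(d\mid X)\ge c$, and $\mathbb E(d\varepsilon X)=0$ by MAR.

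By Condition 3 and Jensen's inequality, the variables $x_j$, $y$ and $\varepsilon=y-\mathbb E(y\mid X)$ are uniformly sub-Gaussian. Their pairwise products are therefore uniformly sub-exponential. For a sample mean of such variables, Bernstein's inequality [16, Section 2.8] bounds the probability of a deviation $t$ by $2\exp\{-c'n\min(t^2,t)\}$, with $c'>0$ constant. A union bound gives, for either choice of $d$,

$$\|n^{-1}\mathbf X^\top D\mathbf X-\mathbb E(dXX^\top)\|_\infty+\|n^{-1}\mathbf X^\top DY-\mathbb E(dXy)\|_\infty+\|n^{-1}\mathbf X^\top D\boldsymbol\varepsilon\|_\infty=O_p(\rho). \tag{A.3}$$

In particular, all $\|\boldsymbol x_j\|_n^2$ lie in $[C_8/2,2C_9]$ with probability tending to one.

Apply Theorem 3.1 with $R=1+L(0)=O_p(1)$ and $J=1+\lceil2C_9\|b_n\|_1^2\rceil=o(M)$. Note that $\lambda M=O(M\rho^2)\to0$. With $v=\hat\beta^M-b_n$, we get

$$\|v\|_1=O_p(\sqrt M),\qquad L(\hat\beta^M)\le L(b_n)+o_p(1).$$

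Expanding both losses around $\beta_0$ yields

$$\|D\mathbf X(\hat\beta^M-\beta_0)\|_n^2\le\|D\mathbf X(b_n-\beta_0)\|_n^2+2\|v\|_1\|n^{-1}\mathbf X^\top D(\hat Y-\mathbf X\beta_0)\|_\infty+o_p(1).$$

The first term on the right has mean at most $C_9\|b_n-\beta_0\|^2\to0$. The maximum norm is at most $\zeta_n+O_p(\rho)$ in case (i), and is $O_p(\rho)$ in case (ii). The right side is therefore $o_p(1)$, and the triangle inequality gives $\|D\mathbf Xv\|_n=o_p(1)$.

Under Condition 9(a), (A.3) now gives

$$cC_8\|v\|^2\le v^\top\mathbb E(dXX^\top)v\le\|D\mathbf Xv\|_n^2+O_p(\rho)\|v\|_1^2=o_p(1).$$

Under Condition 9(b), let $\sigma_i$ be independent uniform signs. The symmetrization and contraction inequalities [17, Lemma 6.3 and Theorem 4.12], followed by the sub-Gaussian maximal inequality, give

$$\mathbb E\sup_{\|u\|_1\le1}\Big|\frac1n\sum_i|d_iX_i^\top u|-\mathbb E|dX^\top u|\Big|\le4\,\mathbb E\Big\|\frac1n\sum_i\sigma_id_iX_i\Big\|_\infty=O(\rho).$$

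By homogeneity, $cC_{10}\|v\|\le\|D\mathbf Xv\|_n+O_p(\rho)\|v\|_1=o_p(1)$.

In both cases $\|\hat\beta^M-\beta_0\|\le\|v\|+\|b_n-\beta_0\|\to_p0$. □

**Proof of Theorem 3.3.** Keep $R$, $a_m$ and $\rho$ as above.

(i) We have $\hat Y-Y=\hat Y^{(m+1)}-(Y-\mathbf X\hat\beta^m)$ and $\mathbb E(Xy)=\Sigma\beta_0$. By (A.1)–(A.3), with probability tending to one and uniformly in $N\le m<2N$,

$$\zeta_n\le\sqrt{2C_9(a_{m+1}+\lambda R)}+C_9\|\hat\beta^m-\beta_0\|+O_p(\rho\sqrt N).$$

Choose $m$ uniformly from this range, independently of everything else. The conditional mean of $a_{m+1}$ is at most $R/N$, so the first term is $o_p(1)$. Consistency along every sequence means that $\max_{N\le m<2N}\Pr(\|\hat\beta^m-\beta_0\|>t)\to0$ for each $t>0$. Hence the second term is $o_p(1)$. So is the third, because $N\rho^2\to0$.

(ii) By (A.1) and (A.3), $\|\hat\beta^M\|_1^2=O_p(M)$. Hence there are a constant $C$ and numbers $t_n\to0$ such that, for large $n$, the event $\{\|\hat\beta^M\|_1^2\le CM,\ \|\hat\beta^M-\beta_0\|\le t_n\}$ has positive probability. Let $b_n$ be any value of $\hat\beta^M$ on this event. □

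The remaining arguments concern only the counterexamples, so $D=I$. Put

$$z_j=\frac{\boldsymbol x_j}{\|\boldsymbol x_j\|},\qquad t_{mj}=\frac{z_j^\top\hat Y^{(m)}}{\|\hat Y^{(m)}\|},\qquad w(t)=(1-t^2)^{-n/2},\qquad w_{mj}=w(t_{mj}),\qquad \tau=2\sqrt{\frac{\log n}{n}}.$$

For $j\ge1$, (2.2) becomes $\hat\omega_{mj}=w_{mj}/(\sqrt n\,p+\sum_{k=1}^pw_{mk})$. The next lemma reduces Condition 6(iii) to a check at a single step.

**Lemma A.1.** *Let $n$ be sufficiently large and $p\ge n$. Suppose that $\max_{j\ne k}|z_j^\top z_k|\le n^{-2/5}$, $\hat Y^{(m_0)}\neq0$ and $\sum_jw_{m_0j}\le n^{11/10}$. Then, for all $m\ge m_0$ and all $k$,*

$$\sum_jw_{mj}\le2n^{11/10},\qquad |t_{mk}|\le\tau,\qquad w_{mk}\le\max\{w_{m_0k},2n^{3/4}\}.$$

**Proof of Lemma A.1.** Consider a step at which $W=\sum_jw_j\le2n^{11/10}$. We drop the index $m$ and mark the next step by a prime. Since $w(t)\ge e^{nt^2/2}$, all $|t_j|\le\tau$. Let $u$ be the residual divided by its norm, and set

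$$\gamma=\frac1{\sqrt n\,p+W}\le n^{-3/2},\qquad v=\gamma\sum_jw_jt_jz_j,\qquad a=u^\top v,\qquad g=\frac{v-au}{1-a}.$$

Then $0\le a\le\gamma W\tau^2\le1/2$, $g\perp u$, and $\|g\|\le2\|v\|\le4n^{-2/5}\tau$. The next residual is a positive multiple of $u-v=(1-a)(u-g)$, and $\|u-g\|\ge1$. With $g_j=z_j^\top g$, it follows that

$$|t_j'|\le|t_j-g_j|\le2\tau. \tag{A.4}$$

On $[-2\tau,2\tau]$, the derivative of $\log w$ is at most $4n\tau$ in absolute value, and $n\tau\|g\|=o(1)$. Hence $w\le2w_j$ between $t_j$ and $t_j-g_j$. In particular $w_j'\le2w_j$.

*The sum.* Let $\phi(t)=(1-t^2)w(t)/(n-2)$, which increases with $|t|$. Its derivative is $tw(t)$, and its second derivative is $O(\log n)w(t)$ on $[-2\tau,2\tau]$. Also

$$\sum_jt_jw_jg_j=v^\top g/\gamma=(1-a)\|g\|^2/\gamma.$$

By (A.4) and Taylor's theorem,

$$\sum_j\phi(t_j')-\sum_j\phi(t_j)\le\|g\|^2\{-n^{3/2}/2+O(W\log n)\}\le0.$$

Thus the bound $\sum_j(1-t_j^2)w_j\le n^{11/10}$, valid at $m_0$, passes to the next step. With (A.4), it gives $W'\le2n^{11/10}$. The first two assertions follow by induction.

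*One coordinate.* We have $(1-a)g_k=z_k^\top v-at_k=\gamma(w_kt_k+\theta_k)$, where

$$|\theta_k|\le W\tau(n^{-2/5}+\tau^2)\le4n^{7/10}\tau.$$

Suppose that $w_k\ge n^{3/4}$. Since $w_k\le e^{nt_k^2}$, we get $|t_k|\ge\tau/3$. Then $w_k|t_k|>|\theta_k|$ and $|g_k|\le|t_k|$. So $g_k$ has the sign of $t_k$, and (A.4) gives $w_k'\le w_k$. If instead $w_k<n^{3/4}$, then $w_k'\le2n^{3/4}$. The last assertion follows by induction. □

**Lemma A.2.** *Let $p=\lceil n\log\log n\rceil$. Suppose that $\max_j|\sqrt n\,t_{m_0j}-Z_j|=o_p(1/\sqrt{\log n})$, where $\Pr(|Z_j|>x)\le Cx^{-1}e^{-x^2/2}$ for a constant $C$, all $j$, and all $x>0$. Then*

$$\sum_jw_{m_0j}=O_p(p\log p),\qquad \sum_jw_{m_0j}^2=o_p(np).$$

**Proof of Lemma A.2.** Put $U_j=e^{Z_j^2/2}$. Then $\Pr(U_j>x)\le C/(x\sqrt{\log x})$ for $x>1$. A union bound shows that $\max_jU_j\le p$ with probability tending to one. Hence $\max_j|Z_j|=O_p(\sqrt{\log n})$, and so $\log w_{m_0j}=Z_j^2/2+o_p(1)$ uniformly in $j$. With probability tending to one, therefore, $w_{m_0j}\le2\min(U_j,p)$ for all $j$.

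Integrating the tail bound gives

$$\mathbb E\min(U_j,p)=O(\log p),\qquad \mathbb E\{\min(U_j,p)^2\}=O(p/\sqrt{\log p}).$$

Both assertions follow from Markov's inequality, since $p/\sqrt{\log p}=o(n)$. □

**Proof of Theorem 4.1.** In both examples, $\delta$ is independent of $(X,y)$, each $x_j$ is standard normal, $y$ is sub-Gaussian, and $\Sigma=I_p$. Also $\beta_0$ vanishes outside $\mathcal A_n$. Only Condition 6(iii) needs further proof.

By (A.3), $\max_{j\ne k}|z_j^\top z_k|=O_p(\sqrt{\log n/n})$. Suppose that the hypothesis of Lemma A.2 holds for some $m_0\le2$. Then Lemma A.1 applies with probability tending to one, and gives $w_{mj}^2\le w_{m_0j}^2+2n^{3/4}w_{mj}$. Consequently,

$$p\sup_{m>1}\sum_{j=1}^p\hat\omega_{mj}^2\le\frac1{np}\Big(\sum_jw_{m_0j}^2+4n^{37/20}\Big)\to_p0,$$

which implies Condition 6(iii). It remains to check the hypothesis of Lemma A.2 and the stated conclusion in each example.

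*(i) The imputed values.* Let $\mathcal F=\sigma(\boldsymbol x_1,Y,\delta_1,\ldots,\delta_n)$ and $B=\max_i|y_i|=O_p(\sqrt{\log n})$. Let $\bar y=O_p(n^{-1/2})$ be the mean of the observed responses. We ignore the event, of probability $2^{-n}$, that there are none.

Given $\mathcal F$, the $p$ blocks consisting of a column $\boldsymbol x_j$ and its draws are independent. For $j\ge2$, the entries of $\boldsymbol x_j$ are exchangeable, so all respondents are equally likely donors. For a missing $y_i$, it follows that $\mathbb E(\bar y_{ij}\mid\mathcal F)=\bar y$ when $j\ge2$. Since $|\bar y_{ij}|\le B$ for all $j$,

$$\mathbb E\Big\{\Big(\frac1p\sum_j\bar y_{ij}-\bar y\Big)^2\,\Big|\,\mathcal F\Big\}\le\frac{B^2}p+\frac{4B^2}{p^2}.$$

Hence $n^{-1}\sum_i(\hat y_i-\delta_iy_i)^2\to_p0$.

*The first step.* We have $\mathbb E(\delta y^2)=1$ and $\mathbb E(\delta Xy)=\beta_0/2$. By the preceding limit, (A.3) and the Cauchy–Schwarz inequality,

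$$\|\hat Y\|_n\to_p1,\qquad \hat\beta_{11}\to_p\tfrac12,\qquad t_{11}\to_p\tfrac12,\qquad \max_{j\ge2}|t_{1j}|\to_p0.$$

Thus $\max_{j\ge2}\log w_{1j}=o_p(n)$. With probability tending to one, $w_{11}\ge e^{n/9}$ and hence $1-\hat\omega_{11}\le e^{-n/10}$. Writing $P=I-z_1z_1^\top$, we obtain

$$\hat\beta_1^1\to_p\tfrac12,\qquad \|\hat Y^{(2)}-P\hat Y\|_n=O_p(e^{-n/10}),\qquad \|P\hat Y\|_n^2\to_p\tfrac34. \tag{A.5}$$

*The second step.* For $j\ge2$, let $\hat Y_{-j}$ be (2.1) with the $j$-th summand deleted. This vector and $P$ are jointly independent of $\boldsymbol x_j$, and $\|\hat Y-\hat Y_{-j}\|_n\le B/p$. Put

$$u_j=P\hat Y_{-j}/\|P\hat Y_{-j}\|,\qquad Z_j=\boldsymbol x_j^\top u_j,$$

with $u_j=0$ if the denominator vanishes. Given $u_j\ne0$, the variable $Z_j$ is standard normal. Put $Z_1=0$.

By (A.5), $t_{21}=O_p(e^{-n/10})$ and

$$\max_{j\ge2}\big\|u_j-\hat Y^{(2)}/\|\hat Y^{(2)}\|\big\|=O_p(\sqrt{\log n}/p).$$

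Moreover, $\max_j|\|\boldsymbol x_j\|_n-1|=O_p(\sqrt{\log n/n})$ and $\max_j|Z_j|=O_p(\sqrt{\log n})$. Therefore

$$\max_j|\sqrt n\,t_{2j}-Z_j|=O_p(\log n/\sqrt n),$$

and Lemma A.2 applies with $m_0=2$.

*The later steps.* Since $w_{21}\to_p1$, Lemma A.1 shows that, with probability tending to one, $\hat\omega_{m1}\le2n^{-3/4}$ and $|t_{m1}|\le\tau$ for all $m\ge2$. Residual norms do not increase, so

$$\max_{1\le M\le n}|\hat\beta_1^M-\hat\beta_1^1|\le n\cdot2n^{-3/4}\tau\,\frac{\|\hat Y\|}{\|\boldsymbol x_1\|}=O_p(n^{-1/4}\sqrt{\log n}).$$

Together with (A.5), this proves (i).

*(ii)* Here $\hat Y=Y$ and

$$\sqrt n\,t_{1j}=\sum_i\frac{\xi_i\varepsilon_i}{(\sum_k\xi_k^2)^{1/2}}\,s_{ij}.$$

Pinelis [18] proved that, for independent uniform signs $s_i$ and constants with $\sum_ic_i^2=1$,

$$\Pr\Big(\sum_ic_is_i\ge x\Big)\le\frac{2e^3}9\Pr\{N(0,1)\ge x\}.$$

Conditioning on the $\xi_i$ and $\varepsilon_i$, we see that Lemma A.2 applies with $m_0=1$ and $Z_j=\sqrt n\,t_{1j}$.

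A subspace of dimension $k$ contains at most $2^k$ sign vectors. Exposing the rows one at a time shows that $\mathbf X$ has rank $n$ with probability at least $1-2^{n-p}$. Fix such a sample. At each step with a nonzero residual, a best univariate model has weight at least $1/(\sqrt n\,p+p)$. Since $a_m\to0$ by (A.1), we get $\mathbf X^\top\hat Y^{(m)}\to0$ as $m\to\infty$. By the rank condition, $\hat Y^{(m)}\to0$.

We can therefore choose deterministic $\bar M_n$ with $\Pr(\|\hat Y^{(\bar M_n+1)}\|\le1/2)\to1$. Residual norms do not increase and $|y_i|=1$. On this event, for all $M\ge\bar M_n$ and all $i$,

$$\tfrac12\le|X_i^\top\hat\beta^M|\le|\xi_i|\sqrt p\,\|\hat\beta^M\|.$$

Since $\min_i|\xi_i|=O_p(1/n)$ and $n/\sqrt p\to\infty$, assertion (ii) follows. □
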